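# A Short Proof of a Corrected Misclassification Expansion for Two-level Normal Observations in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roy and Pavlenko (2016) state a second-order approximation $\Phi(\gamma_0)+\phi(\gamma_0)\mathscr L$ to the expected probability of misclassification of the linear classifier for two normal populations with a common blocked compound symmetric covariance matrix. In their framework the Mahalanobis distance is bounded, and the numbers $m$ of variables and $u$ of replicates grow in proportion to the sample size $n$, with $\lim m/n<1$. We show that the formula is false with the printed constants, because one Wishart matrix is assigned the wrong degrees of freedom. We prove it with corrected constants, under the same hypotheses and with remainder $O(n^{-2})$. The correction term reduces to $\mathscr L=-\gamma_0/(2n)$. The proof consists of a conditioning step, a variance bound and one Taylor inequality.

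**Keywords** Blocked compound symmetry; Linear discriminant function; Error bound; Inverse Wishart distribution.

**Mathematics Subject Classification** 62H30; 62E20.

## 1 Introduction

The expected probability of misclassification (EPMC) of the sample linear classifier has no convenient closed form, and its approximation has a long history. Okamoto (1963) expanded it in fixed dimension, and Lachenbruch (1968) proposed a normal approximation built from moments of the classifier. For dimension comparable to the sample size, Fujikoshi and Seo (1998) studied the leading term. Fujikoshi (2000) obtained error bounds by treating the classifier as a location and scale mixture of normal laws; see also Fujikoshi (2020). Second-order expansions were given by Kubokawa et al. (2013) and, with remainder $O(n^{-2})$, by Yamada et al. (2017). These expansions concern one-level data with an unstructured covariance matrix.

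In two-level data, $m$ variables are recorded on each of $u$ occasions. The blocked compound symmetric (BCS) model for such data goes back to Rao (1945) and was used for discrimination by Leiva (2007). Roy and Pavlenko (2016) carried the method of Kubokawa et al. (2013) over to this model, with $m$ and $u$ proportional to $n$. Their main result, Theorem 2, approximates the EPMC by $\Phi(\gamma_0)+\phi(\gamma_0)\mathscr L$. Its derivation expands the conditional mean and variance of the classifier, makes two Taylor expansions, and evaluates seven expectations from inverse Wishart matrix moments. Terms treated as $O_P(n^{-3/2})$ are discarded. We know of no other derivation for this model.

**That theorem cannot be proved as printed.** Section 6.1 gives an example satisfying all its hypotheses in which the EPMC tends to $0.159$ and the printed approximation tends to $0.240$. We therefore prove the theorem with the degrees of freedom corrected. No hypothesis is added, and the remainder is $O(n^{-2})$.

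The proof is short because the term of order $1/n$ comes entirely from the grand mean of the training data, which can be integrated out exactly. The remaining randomness changes the EPMC by only $O(1/(mu))$. To see this we need only upper bounds on two variances, so no stochastic expansion or mixed moment has to be evaluated.

Two ingredients are borrowed. Conditioning on the difference of the sample means is a standard device; it appears, with the resulting factor $1+1/n$, in the proof of Theorem 3 of Bodnar et al. (2017). Expanding a normal mixture about the exact means of its parameters and bounding the error by variances is the approach of Fujikoshi (2000). Applied directly, such a variance bound gives no better than $O(1/n)$. Our contribution is to show that it gives $O(n^{-2})$ in the two-level framework when applied after the conditioning, however unequal the sample sizes are.

Section 2 contains the model and two auxiliary lemmas. The classifier is put in canonical form in Section 3, and its EPMC is represented exactly in Section 4. Moments are bounded in Section 5. Section 6 proves the theorem and compares it with the printed one, and Section 7 concludes.

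## 2 Preliminaries

### 2.1 Model and assumptions

Let $\Pi_p=N_{mu}(\nu^{(p)},\Gamma)$, $p=1,2$, where

$$\Gamma=I_u\otimes(\Sigma_0-\Sigma_1)+J_u\otimes\Sigma_1 \tag{2.1}$$

is positive definite, $u\ge2$, and $J_u$ is the $u\times u$ matrix of ones. Write $\mathcal D^2=(\nu^{(1)}-\nu^{(2)})'\Gamma^{-1}(\nu^{(1)}-\nu^{(2)})$. Independent samples of sizes $n_1,n_2\ge2$ are drawn from the two populations. Put

$$n=n_1+n_2,\qquad q=n-m-2,\qquad a=\frac{n}{n_1n_2},\qquad b=\frac{n_1-n_2}{n_1n_2}.$$

The conditions of Roy and Pavlenko (2016) are

$$\begin{aligned}
A1:&\quad n_1,n_2\to\infty,\qquad u/n\to c_1\in(0,\infty),\qquad m/(n-2)\to c_2\in(0,1),\\
A2:&\quad \mathcal D^2=O(1).
\end{aligned}$$

They also bound $\mathcal D^2$ from below and restrict its individual blocks, which we shall not need. For large $n$, A1 and A2 imply that, for some fixed $c<1$ and $K<\infty$,

$$B:\quad m\le c(n-2),\qquad q\ge8,\qquad \mathcal D^2\le K.$$

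We assume B throughout. The letter $M$ denotes a constant that depends only on $c$ and $K$ and may change between occurrences. The standard normal distribution function and density are $\Phi$ and $\phi$.

### 2.2 Quadratic forms in an inverse Wishart matrix

Define

$$\kappa_1(f)=\frac{f}{f-m-1},\qquad \kappa_2(f)=\frac{f^2(f-1)}{(f-m)(f-m-1)(f-m-3)}.$$

The following facts are classical. We include the derivation for completeness.

**Lemma 1** *Let $W\sim\mathrm{Wishart}_m(I,f)$ with $f\ge n-2$, and let $G=fW^{-1}$. For every unit vector $e$ and $j=1,2$,*

$$\mathrm E(e'G^je)=\kappa_j(f)\in[1,M],\qquad \mathrm{Var}(e'G^je)\le M/f.$$

*Proof:* By orthogonal invariance, take $e$ to be the first coordinate vector. Put $r=f-m$, so that $r\ge8$ and $r\ge(1-c)f$. Partition $W$ after its first row and column. The partition theorem for Wishart matrices (Muirhead, 1982, Theorem 3.2.10) states that

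$$X_1=w_{11}-w_{21}'W_{22}^{-1}w_{21}\sim\chi^2_{r+1},\qquad z=W_{22}^{-1/2}w_{21}\sim N_{m-1}(0,I),\qquad W_{22}\sim\mathrm{Wishart}_{m-1}(I,f)$$

are independent. The first column of $W^{-1}$ is $X_1^{-1}(1,-z'W_{22}^{-1/2})'$. Hence

$$e'Ge=f/X_1,\qquad e'G^2e=(f/X_1)^2R,\qquad R=1+z'W_{22}^{-1}z,$$

with $R=1$ if $m=1$. The first identity, applied to $W_{22}$ in the direction of $z$, shows that $R-1$ is a ratio $\chi^2_{m-1}/\chi^2_{r+2}$ of independent variables. Therefore

$$\mathrm ER=\frac{f-1}{r},\qquad \mathrm ER^2=\frac{(f-1)(f-3)}{r(r-2)},\qquad \mathrm EX_1^{-k}=\prod_{i=1}^k\frac1{r+1-2i}\quad(k\le4).$$

This gives the stated means. For $j=1$ and $j=2$, the ratio of the second moment to the squared mean is, respectively,

$$\frac{r-1}{r-3}\qquad\text{and}\qquad\frac{r(r-1)(r-3)}{(r-2)(r-5)(r-7)}\cdot\frac{f-3}{f-1}.$$

Both ratios are at most $1+M/f$. ∎

### 2.3 A uniform Taylor inequality

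**Lemma 2** *There is an absolute constant $M_0$ such that, for all real $g,x$ and all $t>-1$,*

$$\left|\Phi\!\left(\frac{g+x}{\sqrt{1+t}}\right)-\Phi(g)-\phi(g)\Big(x-\frac{gt}{2}\Big)\right|\le M_0\left[\frac{x^2}{(1+|g|)^2}+t^2\right].$$

*Proof:* Put $w=1+|g|$, $x=ws$ and $h(s,t)=(g+ws)/\sqrt{1+t}$. On the square $|s|,|t|\le1/2$ we have $w\le1+|g+ws|+w/2$, and so $w\le2+3|h|$. On this square the first and second partial derivatives of $h$ are bounded by an absolute multiple of $w$. Those of $\Phi(h)$ are thus bounded by an absolute multiple of $(1+|h|)^3\phi(h)$, which is a bounded function of $h$. Taylor's theorem gives the inequality on the square.

Outside the square, $s^2+t^2\ge1/4$. The left side is at most $1+w\phi(g)(|s|+|t|)$, and $w\phi(g)$ is bounded, so the inequality holds there too. ∎

## 3 The BCS linear classifier

### 3.1 Pooled estimators

Let $\bar x^{(1)},\bar x^{(2)}$ be the sample means. Let $P$ be the pooled within-sample matrix of sums of squares and products, with $m\times m$ blocks $P_{st}$. The pooled unbiased estimators are

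$$\widehat\Sigma_0=\frac{\sum_sP_{ss}}{(n-2)u},\qquad \widehat\Sigma_1=\frac{\sum_{s\ne t}P_{st}}{(n-2)u(u-1)}.$$

Substituting them in (2.1) defines $\widehat\Gamma$. A new observation $x$ is assigned to $\Pi_1$ when

$$\mathcal C=(\bar x^{(1)}-\bar x^{(2)})'\,\widehat\Gamma^{-1}\Big(x-\tfrac12(\bar x^{(1)}+\bar x^{(2)})\Big)>0.$$

This is the classifier (4.14) of Roy and Pavlenko (2016), written in the original coordinates.

### 3.2 Canonical form

We use the same orthogonal transformation as they do. Let $H$ be a $u\times u$ orthogonal matrix with first column $u^{-1/2}(1,\dots,1)'$, and let $\Xi=H'\otimes I_m$. Since $H'J_uH=\mathrm{diag}(u,0,\dots,0)$,

$$\Gamma_\Xi=\Xi\Gamma\Xi'=\mathrm{diag}(\Delta_2,\Delta_1,\dots,\Delta_1),\qquad \Delta_1=\Sigma_0-\Sigma_1,\quad\Delta_2=\Sigma_0+(u-1)\Sigma_1.$$

The same identity holds for the estimators.

Multiply all observations by $\Gamma_\Xi^{-1/2}\Xi$, so that their covariance matrix becomes $I$. Denote the images of $x$, $\bar x^{(p)}$ and $\nu^{(1)}-\nu^{(2)}$ by $y$, $\bar y^{(p)}$ and $\delta$. Then

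$$\mathcal C=d'A\Big(y-\tfrac12(\bar y^{(1)}+\bar y^{(2)})\Big),\qquad d=\bar y^{(1)}-\bar y^{(2)}\sim N(\delta,aI), \tag{3.1}$$

where $A=\Gamma_\Xi^{1/2}\widehat\Gamma_\Xi^{-1}\Gamma_\Xi^{1/2}=\mathrm{diag}(G_1,\dots,G_u)$ and $G_2=\dots=G_u$. A subscript $s$ on a vector denotes its $s$th block of length $m$. With $\mathcal D_s^2=|\delta_s|^2$ we have $\mathcal D^2=\sum_s\mathcal D_s^2$.

**Lemma 3** *The matrix $A$ is independent of the sample means, and $f_sG_s^{-1}\sim\mathrm{Wishart}_m(I,f_s)$, where*

$$f_1=n-2,\qquad f_2=\dots=f_u=(n-2)(u-1).$$

*Proof:* The matrix $P$ is independent of the sample means and is distributed as a sum of $n-2$ outer products of independent $N(0,\Gamma)$ vectors. The diagonal blocks $Q_s$ of $\Xi P\Xi'$ are therefore independent Wishart matrices with $n-2$ degrees of freedom. Their scale is $\Delta_2$ for $s=1$ and $\Delta_1$ otherwise. From $Q_1=u^{-1}\sum_{s,t}P_{st}$ and $\sum_sQ_s=\sum_sP_{ss}$ we get

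$$f_1\widehat\Delta_2=Q_1,\qquad f_2\widehat\Delta_1=Q_2+\dots+Q_u.$$

The lemma follows by adding degrees of freedom. ∎

## 4 Exact representation of the performance accuracy

The EPMC is $\mathcal E=\Pr(\mathcal C\le0)$, where $x$ comes from $\Pi_1$ and the probability is taken over both $x$ and the training data. The error for $\Pi_2$ is obtained by exchanging $n_1$ and $n_2$. Define

$$\beta=\frac{n_1-n_2}{2n},\qquad S=\frac{n_2}{n}\,\delta'Ad+\beta\,d'Ad,\qquad V=d'A^2d.$$

**Lemma 4** *The EPMC satisfies*

$$\mathcal E=\mathrm E\,\Phi\!\left(\frac{-S}{\sqrt{(1+1/n)V}}\right).$$

*Proof:* The grand mean $\bar y=(n_1\bar y^{(1)}+n_2\bar y^{(2)})/n$ is uncorrelated with $d$. Hence $y-\bar y$ is independent of $(d,A)$, and its law is $N\big((n_2/n)\delta,(1+1/n)I\big)$. By (3.1),

$$\mathcal C=d'A(y-\bar y+\beta d).$$

Given $(d,A)$, this is normal with mean $S$ and variance $(1+1/n)V$, which is positive almost surely. ∎

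## 5 Moments of $S$ and $V$

Set

$$\mathscr U_0=-\frac12\sum_{s=1}^u\kappa_1(f_s)(\mathcal D_s^2+bm),\qquad \mathscr V_0=\sum_{s=1}^u\kappa_2(f_s)(\mathcal D_s^2+am),\qquad \gamma_0=\frac{\mathscr U_0}{\sqrt{\mathscr V_0}}. \tag{5.1}$$

Also write $\tau_s=\mathrm E|d_s|^2=\mathcal D_s^2+am$ and $\tau=\sum_s\tau_s=\mathcal D^2+amu$. By Lemma 1, $\tau\le\mathscr V_0\le M\tau$.

**Lemma 5** *Under condition B, $\mathrm ES=-\mathscr U_0$, $\mathrm EV=\mathscr V_0$, and*

$$\mathrm{Var}(V)\le Ma\tau,\qquad \mathrm{Var}(S)\le Ma(1+|\gamma_0|)^2.$$

*Proof:* Fix $w\in\mathbb R^{mu}$ and $j\in\{1,2\}$. The standard deviation of a sum is at most the sum of the standard deviations, whatever the dependence between the terms. Lemmas 1 and 3 and the Cauchy–Schwarz inequality therefore give

$$\mathrm E(w'A^jw)=\sum_s\kappa_j(f_s)|w_s|^2,\qquad \mathrm{Var}(w'A^jw)\le M\Big(\sum_s\frac{|w_s|^2}{\sqrt{f_s}}\Big)^2\le M|w|^2\sum_s\frac{|w_s|^2}{f_s}. \tag{5.2}$$

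The two means follow from the independence of $d$ and $A$, because $n_2/n+\beta=1/2$ and $\beta a=b/2$.

The variables $|d_s|^2$ are independent, and

$$\mathrm{Var}|d_s|^2=4a\mathcal D_s^2+2a^2m\le4a\tau_s\le4\tau_s^2.$$

In particular $\mathrm E(|d_s|^2|d_t|^2)\le5\tau_s\tau_t$ for all $s,t$. Conditioning on $d$ and using (5.2), we obtain

$$\mathrm{Var}(d'A^jd)=\mathrm{Var}\,\mathrm E(d'A^jd\mid d)+\mathrm E\,\mathrm{Var}(d'A^jd\mid d)\le Ma\tau+M\tau\sum_s\frac{\tau_s}{f_s}.$$

Now $\sum_s1/f_s=2/(n-2)$, $m\le n-2$ and $1/(n-2)\le4/n\le a$. The last sum is therefore at most $(\mathcal D^2+2am)/(n-2)\le(K+2)a$, and

$$\mathrm{Var}(d'A^jd)\le Ma\tau,\qquad j=1,2.$$

The case $j=2$ is the bound for $V$.

Conditioning instead on $A$ and using (5.2) with $w=\delta$ gives

$$\mathrm{Var}(\delta'Ad)=a\,\mathrm E(\delta'A^2\delta)+\mathrm{Var}(\delta'A\delta)\le Ma.$$

Thus $\mathrm{Var}(S)\le Ma(1+\beta^2\tau)$. Finally, since $\kappa_1\ge1$ and $\mathcal D^2\le\sqrt{K\tau}$,

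$$|\beta|\tau\le|\beta|\,\mathrm E(d'Ad)\le|\mathscr U_0|+\mathrm E(\delta'A\delta)\le M(1+|\gamma_0|)\sqrt\tau.$$

Hence $\beta^2\tau\le M(1+|\gamma_0|)^2$, which gives the bound for $S$. ∎

## 6 Evaluation of the EPMC

**Theorem 1** *Let $\gamma_0$ be given by (5.1), and let $\mathscr L=-\gamma_0/(2n)$. Under condition B,*

$$\big|\mathcal E-\Phi(\gamma_0)-\phi(\gamma_0)\mathscr L\big|\le M\Big(\frac1{mu}+\frac1{n^2}\Big), \tag{6.1}$$

*where $M$ depends only on $c$ and $K$. In particular, under A1 and A2,*

$$\mathcal E=\Phi(\gamma_0)+\phi(\gamma_0)\mathscr L+O(n^{-2}).$$

*Proof:* Apply Lemma 2 with

$$g=\gamma_0,\qquad x=-\frac{S-\mathrm ES}{\sqrt{\mathscr V_0}},\qquad t=\Big(1+\frac1n\Big)\frac{V}{\mathscr V_0}-1,$$

and take expectations. By Lemma 4, $\mathrm E\,\Phi\big((g+x)/\sqrt{1+t}\big)=\mathcal E$. By Lemma 5,

$$\mathrm Ex=0,\qquad \mathrm Et=\frac1n,\qquad \frac{\mathrm Ex^2}{(1+|g|)^2}\le\frac{Ma}{\tau},\qquad \mathrm Et^2\le\frac1{n^2}+\frac{Ma}{\tau}.$$

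Since $a/\tau\le1/(mu)$, this proves (6.1). Under A1, $mu/n^2\to c_1c_2>0$. ∎

**Remark 1** *The bound (6.1) puts no restriction on $n_1/n_2$ and no upper restriction on $u$. It therefore also covers a number of replicates growing faster than $n$.*

**Remark 2** *For bounded $u$, which A1 excludes, (6.1) gives only a first-order approximation with error $O(1/m)$. It does not replace the one-level second-order expansions of Kubokawa et al. (2013) and Yamada et al. (2017).*

### 6.1 Relation to existing results

Nothing in this subsection is needed for Theorem 1. We check that it is the theorem of Roy and Pavlenko (2016) with corrected constants, and that the correction is necessary.

Given the training data, $\mathcal C$ has mean $-U$ and variance $V$, where $U=-S+d'A(\bar y-\mathrm E\bar y)$. Roy and Pavlenko write $U=\mathscr U_0+\mathscr U_1+\mathscr U_2$ and $V=\mathscr V_0+\mathscr V_1+\mathscr V_2$. In our notation, with $\varepsilon=d-\delta$, their first-order terms are the centred variables

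$$\mathscr U_1=-\frac{n_1}{n}\delta'A\varepsilon+d'A(\bar y-\mathrm E\bar y),\qquad \mathscr V_1=2\delta'A^2\varepsilon,$$

and $\mathscr U_2,\mathscr V_2$ are the remaining parts. Their correction term is

$$\mathscr L^*=\frac{\mathrm E\mathscr U_2}{\mathscr V_0^{1/2}}-\frac{\gamma_0\,\mathrm E\mathscr V_2}{2\mathscr V_0}-\frac{\gamma_0\,\mathrm E\mathscr U_1^2}{2\mathscr V_0}+\frac{\gamma_0(3-\gamma_0^2)\,\mathrm E\mathscr V_1^2}{8\mathscr V_0^2}-\frac{(1-\gamma_0^2)\,\mathrm E(\mathscr U_1\mathscr V_1)}{2\mathscr V_0^{3/2}}. \tag{6.2}$$

**Proposition 1** *Assume B, and evaluate (6.2) with the constants (5.1) and exact expectations. Then $\phi(\gamma_0)|\mathscr L^*-\mathscr L|\le M/(mu)$. Hence Theorem 1 also holds with $\mathscr L^*$ in place of $\mathscr L$.*

*Proof:* By Lemma 5, $\mathrm E\mathscr U_2=\mathrm E\mathscr V_2=0$. The vector $\bar y$ is independent of $(d,A)$ and has covariance matrix $I/n$, and $\mathrm E(\delta'A\varepsilon)^2\le Ma$. Hence

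$$|\mathrm E\mathscr U_1^2-\mathscr V_0/n|\le Ma.$$

Regarding $V$ as a function of $\varepsilon$, we have $\mathscr V_1=\{V(\varepsilon)-V(-\varepsilon)\}/2$. The two terms have the same law, so $\mathrm E\mathscr V_1^2\le\mathrm{Var}(V)\le Ma\tau$. Only the first term of $\mathscr U_1$ is correlated with $\mathscr V_1$, so the Cauchy–Schwarz inequality gives $|\mathrm E(\mathscr U_1\mathscr V_1)|\le Ma\sqrt\tau$. Altogether

$$|\mathscr L^*-\mathscr L|\le M(1+|\gamma_0|)^3a/\tau,$$

and $(1+|\gamma_0|)^3\phi(\gamma_0)$ is bounded. ∎

In place of (5.1), Roy and Pavlenko print

$$\widetilde{\mathscr U}_0=-\frac{n-2}{2}\Big(\frac1q+\frac1{q^2}\Big)(\mathcal D^2+bmu),\qquad \widetilde{\mathscr V}_0=\Big[\frac{(n-2)^3}{q^3}+\frac{(n-2)^2\{4(n-2)-q\}}{q^4}\Big](\mathcal D^2+amu).$$

These values arise because their equations (5.19) and (5.21)–(5.23) use inverse Wishart moments with $n-2$ degrees of freedom in every block. All blocks but the first have $(n-2)(u-1)$ degrees of freedom, as their own Section 3.3 shows. Let $\widetilde\gamma_0$ and $\widetilde{\mathscr L}$ denote $\gamma_0$ and (6.2) formed with the printed constants.

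**Proposition 2** *There is a sequence of models satisfying A1 and A2, with $\mathcal D^2=1$ and every $\mathcal D_s^2=1/n$, along which $\mathcal E-\Phi(\widetilde\gamma_0)-\phi(\widetilde\gamma_0)\widetilde{\mathscr L}$ does not tend to zero. This holds whether the expectations in $\widetilde{\mathscr L}$ take their printed values or their exact values.*

*Proof:* Let $k\to\infty$, and take

$$n_1=k^2+k,\qquad n_2=k^2-k,\qquad m=k^2,\qquad u=n=2k^2,\qquad \mathcal D_s^2=1/u.$$

Then $bmu\sim4k$, $amu\sim4k^2$ and $\kappa_j(f_2)\to1$. The first block contributes $O(1)$ to each sum in (5.1). Thus $\mathscr U_0\sim-2k$ and $\mathscr V_0\sim4k^2$, and Theorem 1 gives

$$\mathcal E\to\Phi(-1)\approx0.159.$$

Since $(n-2)/q\to2$, we have $\widetilde{\mathscr U}_0\sim-4k$, $\widetilde{\mathscr V}_0\sim32k^2$ and $\widetilde\gamma_0\to-1/\sqrt2$. The three second moments in (6.2) are $O(1)$, both as printed and, by the preceding proof, in their exact values. The last three terms of $\widetilde{\mathscr L}$ therefore tend to zero.

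The printed values of $\mathrm E\mathscr U_2$ and $\mathrm E\mathscr V_2$ are the second-order parts of $\widetilde{\mathscr U}_0$ and $\widetilde{\mathscr V}_0$, and are $O(1)$. (The former contains an undefined symbol $q_2$, which we read as $q$, in line with the equations it is derived from.) With these values $\widetilde{\mathscr L}\to0$, and the approximation tends to $\Phi(-1/\sqrt2)\approx0.240$.

The exact values are $\mathscr U_0-\widetilde{\mathscr U}_0\sim2k$ and $\mathscr V_0-\widetilde{\mathscr V}_0\sim-28k^2$. With these, $\widetilde{\mathscr L}\to1/(16\sqrt2)>0$, so the limit of the approximation is larger still. ∎

## 7 Conclusions and scope for the future

For two normal populations with a common BCS covariance matrix, under A1 and A2, we have established the following.

- The EPMC equals $\Phi(\gamma_0)-\gamma_0\phi(\gamma_0)/(2n)+O(n^{-2})$, with $\gamma_0$ given by (5.1).
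- The approximation of Roy and Pavlenko (2016) agrees with this to within $O(n^{-2})$ once its constants and moments are computed with the correct degrees of freedom.
- With the printed constants, that approximation can have the wrong limit.

We have not computed a numerical value for the constant in (6.1). Doing so would give a computable error bound for finite samples. A second-order term for bounded $u$ would require the variances and covariance of $S$ and $V$ to be evaluated, and is not treated here.
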